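# Why Every Additional Player Slows Uncoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Most algorithms for learning in games are *uncoupled*: each player revises its strategy using only its own stream of payoff vectors. Whether such rules can stabilise a mixed Nash equilibrium has been studied for two decades, but their best possible speed in general games has remained unknown. We determine it up to logarithmic factors. We consider $n$-player games with any fixed numbers of actions, and all rules that rest at equilibrium and are differentiable there, with arbitrary memory and time dependence. To shrink a small deviation from every equilibrium of condition number at most $\kappa$ to a fraction $\epsilon$ of its size, $\tilde\Theta(\kappa^n\log(1/\epsilon))$ rounds are necessary and sufficient. The lower bound already holds in three-action games on a ring with a unique equilibrium. The upper bound is attained by one periodic rule, in which the players freeze a target strategy and carry out Gaussian elimination through their effects on each other's payoffs.

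## 1 Introduction

Hart & Mas-Colell (2003) showed that uncoupled dynamics without memory cannot always make a Nash equilibrium stable, even locally. Later work has mapped out what memory changes. Auxiliary states overcome the original counterexample (Shamma & Arslan, 2005), and every regular, completely mixed equilibrium is stabilised by some dynamics designed for that game. However, no time-invariant choice of those dynamics works for all games (Toonsi & Shamma, 2023; 2025). These results say whether stability is possible, but not how long convergence takes. Optimal rates are known for structured problems: the dependence on the condition number is $\sqrt\kappa$ for strongly convex minimisation and $\kappa$ for bilinear zero-sum games (Ibrahim et al., 2020; Azizian et al., 2020). To our knowledge, the corresponding rate for general games has been open even for two players.

We show that the answer is $\kappa^n$, up to a power of $\log\kappa$. Each player contributes one factor of $\kappa$, and the numbers of actions do not enter the exponent. A learner who sees everyone's payoffs needs only $\tilde O(\kappa)$ rounds, so the growth with $n$ is caused by uncoupledness.

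Our lower bound rests on a limit to what a player can sense. Its own deviation affects its payoffs only after travelling around a cycle of players, and each link of the cycle may weaken the signal by a factor $\kappa$. No amount of memory or stepsize tuning avoids this. The bound has no hidden constants: at $\kappa=2$, reducing the error by a factor $e$ takes at least $n2^{n-1}$ rounds.

The harder task is to match this bound. The Jacobian at an equilibrium has no sign structure, the players cannot apply its transpose, and they do not know who influences whom. We give an approximate inversion procedure that alternates between rescaling the Jacobian and eliminating a cycle of strong interactions. Rescaling by $\lambda$ multiplies the number of rounds by $O(\lambda^n)$, and the product of all rescalings is $O(\kappa)$. The resulting rule covers equilibria of every support and needs no connectivity assumption.

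## 2 Preliminaries

*All results are proved in Appendix B.*

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|A|$ for the largest absolute entry of a matrix, and $e_b$ for a coordinate vector. The letter $C$ denotes constants that depend only on the number of players and the dimensions. We write $\operatorname{plog}(z)$ for a bound of the form $(2+\log z)^C$.

### 2.1 Learning in Games

There are $n\ge2$ players. Player $i$ has $m_i\ge2$ actions and payoffs in $[-1,1]$, and $M:=\sum_i m_i$. Given a profile $x=(x_1,\dots,x_n)$ of mixed strategies, the *payoff vector* $v_i(x)\in\mathbb R^{m_i}$ lists the expected payoffs of player $i$'s actions. The Jacobian $J(x)$ of $v=(v_1,\dots,v_n)$ has entries in $[-1,1]$, so $\|J(x)\|\le M$.

For a profile $x^\star$, let $E_i$ be the orthogonal projector onto the vectors that sum to zero and vanish outside $\operatorname{supp}x_i^\star$. Let $E:=\operatorname{diag}(E_1,\dots,E_n)$.

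**Definition 1 (Regularity).** A Nash equilibrium $x^\star$ is *$\kappa$-regular* if $\operatorname{supp}x_i^\star=\arg\max v_i(x^\star)$ for every $i$, and $\|EJ(x^\star)u\|\ge\|u\|/\kappa$ for every $u$ in the range of $E$.

This quantifies the usual notion of regularity. In almost every game, each equilibrium is $\kappa$-regular for some finite $\kappa$ (Harsanyi, 1973). We take $\kappa\ge2$ throughout.

An *uncoupled rule* is a family of maps, not depending on the game, that generates play by
$$x_i^t=f_i^t\big(x_i^0,\,v_i(x^0),\dots,v_i(x^{t-1})\big),\qquad t\ge1.$$
This is the standard feedback model of no-regret learning, and the payoff-based model of Toonsi & Shamma (2023). A *rest history* is an argument $(x_i,p,\dots,p)$ with $\operatorname{supp}x_i=\arg\max p$. A rule is *admissible* if it satisfies the following two assumptions.

**Assumption 1 (Nash Stationarity).** At every rest history, $f_i^t(x_i,p,\dots,p)=x_i$.

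**Assumption 2 (Smoothness).** Each $f_i^t$ is differentiable, relative to its domain, at every rest history.

Examples include multiplicative weights and projected gradient ascent with any preassigned positive stepsizes, as well as their usual optimistic and extragradient variants. We measure progress by the local error factor
$$\mathcal E_t:=\limsup_{x^0\to x^\star}\frac{\|x^t-x^\star\|}{\|x^0-x^\star\|}.$$
Our object of study is $T(\kappa,\epsilon)$, the least $t$ for which some admissible rule achieves $\mathcal E_t\le\epsilon$ at every $\kappa$-regular equilibrium of every game with the given action sets.

## 3 Uncoupled Target Updates

A player who perturbs its strategy by $\xi$ changes another player's payoffs by roughly $\xi$ times an entry of the Jacobian. We first describe what can be computed from this operation, and then turn any such computation into a learning rule.

### 3.1 Computing with Probes

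A *format* is a list of integers $d_1,\dots,d_n\ge0$, with $d:=\sum_i d_i$. In a $d\times d$ matrix $A$ of this format, player $i$ owns $d_i$ rows and $d_i$ columns. We view the entry $A_{ab}$ as an edge from the owner of column $b$ to the owner of row $a$. The rows of $A^{-1}$ inherit their owners from the columns of $A$, and vice versa. Statements about formats also allow $n=1$.

**Definition 2 (Cost).** A *program* is a fixed sequence of instructions on real registers, each belonging to one player. There are two kinds of instruction.

1. A player forms a linear combination of its own registers, with constant coefficients.
2. A *probe* takes a register $\xi$ of the owner of column $b$ and gives the owner of row $a$ a register containing $A_{ab}\xi$.

Let $F(A)$ be a matrix of polynomials in the entries of $A$, whose rows and columns have owners. It has *cost* $t$ if some program with at most $t$ probes computes $r\mapsto F(A)r$ for all $A$ and $r$, with each input and output coordinate held by its owner. A scalar polynomial is *local to $i$* if it can be computed as a $1\times1$ matrix whose row and column both belong to $i$.

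A *gauge* is a diagonal matrix $G$ that multiplies all coordinates of player $i$ by one number $g_i>0$.

**Lemma 1.**

1. Costs add under sums and products with matching owners.
2. A monomial whose edges form a walk from $j$ to $i$ can be applied to a register of $j$ and delivered to $i$, at cost equal to its degree.
3. If $s$ is local to $i$ with cost $t$, then a polynomial of degree $D$ in $s$ is local to $i$ with cost $Dt$.
4. If $S$ and $F$ have costs $t$ and $t'$, then $F(S(A))$ has cost $tt'$.
5. If $F$ has finite cost, then $F(GAG^{-1})=GF(A)G^{-1}$ for every gauge $G$.

The last item shows that, for two or more players, no program computes $A^\top$. The normal equations are therefore unavailable.

### 3.2 Jacobian Analysis

Set $d_i:=m_i-1$. Let the columns of $N_i\in\mathbb R^{m_i\times d_i}$ be an orthonormal basis of the vectors that sum to zero, and let $N:=\operatorname{diag}(N_1,\dots,N_n)$. A *score* $y_i\in\mathbb R^{d_i}$ determines the strategy $x_i(y_i):=\Pi_i(N_iy_i)$, where $\Pi_i$ is Euclidean projection onto the simplex. We use a rescaled normal map (Robinson, 1992):
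$$R(y):=\tfrac1M\Big(N^\top\big(x(y)+v(x(y))\big)-y\Big).$$
When $x(y)$ is played, each player can compute its own block of $R(y)$. An equilibrium $x^\star$ gives the zero $y^\star:=N^\top(x^\star+v(x^\star))$ of $R$.

Let $P$ be a $d\times d$ matrix polynomial of cost $k-1$. The *target rule* for $P$ plays $x^0$, sets $\bar y_0:=N^\top(x^0+v(x^0))$, and then proceeds in epochs of $k$ rounds. The target $\bar y_l$ is frozen throughout epoch $l$.

In the first round of the epoch, the players play $x(\bar y_l)$ and store $R(\bar y_l)$ as the input to the program. Each probe then takes one round: they play $x(\bar y_l+\xi e_b)$, and the owner of row $a$ records
$$R_a(\bar y_l+\xi e_b)-R_a(\bar y_l).$$
In any unused round they play $x(\bar y_l)$. At the end of the epoch, each player subtracts its output from its target. This defines a map $\bar y_{l+1}=\Phi(\bar y_l)$.

We treat the $k$ rounds as one update of the target and read stability from the Jacobian of that update, as Fellows et al. (2023) do for target networks.

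**Theorem 1.** Every target rule is admissible. At a $\kappa$-regular equilibrium, the Jacobian $A$ of $R$ at $y^\star$ satisfies $|A|\le1$ and $\|A^{-1}\|\le3M^2\kappa$, and
$$\Phi(\bar y)-y^\star=\big(I-P(A)A\big)(\bar y-y^\star)+O(\|\bar y-y^\star\|^2).$$
Every profile played during the epoch is within $O(\|\bar y-y^\star\|)$ of $x^\star$.

A cheap approximate inverse therefore gives a fast learning rule. Before constructing one, we establish how fast any admissible rule can be.

## 4 Lower Bound Analysis

### 4.1 Ring Games

Our hard instances are variants of the cyclic game of Jordan (1993). Let $m:=\min(3,m_1,\dots,m_n)$. Every action after the first $m$ pays $-1$. The payoffs of player $i$'s first $m$ actions are $w_iH_i$ times the first $m$ coordinates of $x_{i-1}$, where $x_0$ means $x_n$. We take $H_i:=I-\mathbf 1\mathbf 1^\top/m$, except that for $m=3$,
$$H_1:=\frac1{\sqrt3}\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$
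The weights satisfy $|w_1|,w_2,\dots,w_n\in[1/\kappa,1]$.

**Proposition 1.** In every ring game, the profile $x^\star$ that is uniform on the first $m$ actions is a $\kappa$-regular equilibrium. If $m=3$, it is the only equilibrium.

### 4.2 The Cost of a Long Cycle

When player 1 deviates, the response that it observes is attenuated by $w:=\prod_iw_i$. This number can have either sign and can be as small as $\kappa^{-n}$. The player cannot simply move to the uniform strategy, because Assumption 1 requires it to stay put when there is no response at all.

**Theorem 2.** Let $\beta:=\exp(-2/(n\kappa^n))$. For every admissible rule:

1. for every $t$, some ring game has $\mathcal E_t\ge\beta^t$;
2. some single ring game has $\limsup_{t\to\infty}\mathcal E_t^{1/t}\ge\beta$.

The second statement shows that the slowdown persists in the asymptotic rate on a fixed game. The first also holds in expectation for a randomly chosen admissible rule, so shared randomness does not help.

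## 5 Upper Bound Analysis

A natural attempt at inversion is to multiply the adjugate of $A$ by a polynomial approximation to $1/\det A$. This fails for two reasons. The determinant can be of order $\kappa^{-d}$, which puts the numbers of actions in the exponent. It also contains products of disjoint cycles, which no single player can apply. We instead invert $A$ one cycle at a time.

### 5.1 The Cycle Scale

**Definition 3 (Cycle Scale).** A *cycle monomial* $c$ of length $\ell(c)\in\{1,\dots,n\}$ is a product of $\ell(c)$ entries whose edges form a directed cycle through $\ell(c)$ distinct players. Let $\mathcal C$ be the set of cycle monomials. The *cycle scale* of $A$ is
$$\mu(A):=\max_{c\in\mathcal C}|c(A)|^{1/\ell(c)}.$$

The cycle scale is at most $|A|$, is unchanged by gauges, and cannot increase on passing to a submatrix. For $K\ge1$, define
$$\mathbb B:=\{A:|A|\le1\},\qquad\mathcal G(K):=\{A\in\mathbb B\text{ invertible}:\mu(A^{-1})\le K\}.$$

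**Lemma 2.**

1. If $A\in\mathcal G(K)$, then $\mu(A)\ge1/(d^2K)$ and $|A^{-1}|\le(d!)^2K^d$.
2. If $\mu(A)\le1$ and $|A|\le\lambda$ with $\lambda\ge1$, then some gauge satisfies $G^{-1}AG\in\mathbb B$ and $\|G\|\|G^{-1}\|\le\lambda^{n-1}$.

The players know neither the cycle scale nor which cycle attains it, so they will try every possibility. A wrong guess must then do only limited damage, which motivates the next definition.

**Definition 4 (Solver).** A set $\mathcal S\subseteq\mathbb B$ has a *solver* with bound $B\ge1$ and cost $t(\cdot)\ge1$ if, for every $\epsilon\in(0,1/2]$, some matrix polynomial $P$ of cost $t(\epsilon)$ satisfies
$$\|P(A)\|\le B\quad\text{for all }A\in\mathbb B,\qquad\|I-P(A)A\|\le\epsilon\quad\text{for all }A\in\mathcal S.$$

The bound $B$ must hold on all of $\mathbb B$ and must not depend on $\epsilon$.

### 5.2 Properties of Solvers

**Property 1: Unions.** If each of $L$ sets has a solver with bound $B$ and cost $t$, then their union has a solver with bound $B':=(1+dB)^L$ and cost $L\,(t(\epsilon/B')+d^2)$.

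The solvers are run one after another, and the accuracy of the correct one outweighs the damage done by the rest. The players never need to find out which guess was correct.

Next, put $\gamma:=2^{-|\mathcal C|}$ and separate the matrices by their cycle scale:
$$\mathcal G_\lambda(K):=\{A\in\mathcal G(K):\tfrac13<\lambda\mu(A)\le1\},\qquad\mathcal H(K):=\{A\in\mathcal G(K):\mu(A)\ge\gamma/3\}.$$

**Property 2: Rescaling.** Let $\lambda\in[1,d^2K]$ be a power of three, and let $K':=d^2K/(\gamma\lambda)$. If $\mathcal H(K')$ has a solver with bound $B$ and cost $t$, then $\mathcal G_\lambda(K)$ has a solver with bound $\lambda^nB$ and cost $C\lambda^n\,t(\epsilon/\lambda^n)$.

Each player amplifies its signals by about $\lambda$, and lowers this gain if a cycle it monitors would become too strong. Monitoring a cycle of length $\ell$ takes $O(\lambda^\ell)$ probes. In return, the condition parameter falls by a factor of order $\lambda$.

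**Property 3: Elimination.** There is a constant $C$ with the following property. Suppose that in every format with fewer than $d$ rows, $\mathcal G(CK)$ has a solver with bound $B$ and cost $t$. Then $\mathcal H(K)$ is a union of $|\mathcal C|$ sets, each having a solver with bound $CB$ and cost $C\log(2KB/\epsilon)\,t(\epsilon/C)$.

A strong cycle supplies both a well-conditioned pivot block and a route along which its players can exchange registers. Eliminating the block lowers the dimension and changes $K$ by only a constant factor.

### 5.3 The Optimal Rate

Rescaling leaves a cost of order $K^n$ unchanged, since $\lambda^n(K/\lambda)^n=K^n$. Unions and elimination contribute only logarithmic factors. Induction on the dimension gives the following.

**Theorem 3.** In every format and for every $K\ge1$, the set $\mathcal G(K)$ has a solver with $\log B\le\operatorname{plog}(K)$ and cost $K^n\operatorname{plog}(K/\epsilon)$.

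Together, Theorems 1 to 3 determine the complexity of uncoupled learning.

**Theorem 4.** For all $n\ge2$, $m_1,\dots,m_n\ge2$, $\kappa\ge2$ and $\epsilon\in(0,1/2]$,
$$\frac n2\,\kappa^n\log\frac1\epsilon\;\le\;T(\kappa,\epsilon)\;\le\;\kappa^n\operatorname{plog}(\kappa)\log\frac1\epsilon.$$
The upper bound is attained by one target rule, which depends only on $\kappa$ and the action sets and has period $k\le\kappa^n\operatorname{plog}(\kappa)$. From any start sufficiently close to a $\kappa$-regular equilibrium, its target error at least halves in every epoch and $x^t\to x^\star$.

A learner who observes all $n$ payoff vectors can run the same construction with a single owner for every coordinate. Theorem 3 with $n=1$ then gives $\kappa\operatorname{plog}(\kappa)\log(1/\epsilon)$ rounds. Uncoupledness therefore costs a factor of at least $\kappa^{n-1}$, up to logarithms.

## 6 Related Work

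**Uncoupled Dynamics.** The closest work is that of Toonsi & Shamma (2023; 2025), who connect payoff-based learning to decentralised control. They prove that stabilising dynamics exist for each regular, completely mixed equilibrium, and that their time-invariant dynamics cannot be universal. One of their counterexamples is a rescaled Jordan game. They do not bound convergence time over a class of games. Our rule is periodic, so their impossibility results do not apply to it. Abdelraouf et al. (2026) give further limits for higher-order replicator dynamics. Regret testing (Foster & Young, 2006; Germano & Lugosi, 2007) reaches equilibrium globally through random search, and lies outside our assumptions.

**Complexity of Reaching Equilibrium.** Hart & Mansour (2010) and Babichenko & Rubinstein (2017) prove communication lower bounds that are exponential in $n$. These cover arbitrary protocols, but they concern global search and use exponentially large payoff tables. Biggar et al. (2026) give barriers to global convergence under complexity assumptions. Theorem 2 concerns a narrower class of rules, and holds unconditionally, locally, and in games described by $n$ numbers.

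**Rates in Smooth Games.** Reducing a lower bound to polynomial approximation is a classical technique. Arjevani & Shamir (2016) develop it for oblivious optimisation methods, and Ibrahim et al. (2020), Azizian et al. (2020) and Golowich et al. (2020) apply it to games. In our setting the relevant polynomial depends only on a product of $n$ weights, which produces the exponent. Shugart & Altschuler (2025) show that time-varying, asymmetric and sometimes negative stepsizes make gradient descent-ascent converge on convex-concave problems. Our upper bound needs no such structure.

**Periodic Control.** Time-varying feedback is known to overcome obstacles to decentralised stabilisation (Anderson & Moore, 1981), and is commonly analysed by lifting a period to a single step (Khargonekar & Özgüler, 1994). Ünyelioğlu et al. (1992) show that finitely many decentrally stabilisable plants have a common periodic controller. We treat a continuum of plants with unknown interconnection and determine the necessary number of rounds.

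## 7 Conclusions

For smooth, Nash-stationary rules, the local complexity of uncoupled learning is $\kappa^n\log(1/\epsilon)$, up to a power of $\log\kappa$. The lower bound comes from the attenuation of signals around a cycle of players, and the upper bound shows that nothing in a general game is substantially worse.

Our rule identifies the optimal exponent and is not intended for practical use. It needs exact payoff vectors, a shared clock, a numbering of the players and a bound on $\kappa$. Its constants grow quickly with the size of the game, and we have not optimised its region of attraction. It remains open whether the logarithmic factors can be removed, and what the exponent is when the interaction graph is prescribed.

## A Derivations

### A.1 The Jacobian of the Residual

Projection onto the simplex has the form $\Pi_i(z)_a=\max(z_a-\tau,0)$, where $\tau$ makes the coordinates sum to one. It is unchanged by adding a constant to all coordinates of $z$. Hence $x_i(y_i^\star)=\Pi_i(x_i^\star+v_i(x^\star))$.

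At $z=x_i^\star+v_i(x^\star)$ we have $\tau=\max v_i(x^\star)$. By Definition 1, $z_a-\tau$ equals $x^\star_{ia}>0$ on the support and is strictly negative elsewhere. Thus $x(y^\star)=x^\star$, and $x(\cdot)$ is affine near $y^\star$ with derivative $EN$. So $R$ is a polynomial near $y^\star$, vanishes at $y^\star$, and has Jacobian
$$A=\tfrac1M\,N^\top\big(J(x^\star)E+E-I\big)N.$$
The diagonal blocks of $J$ vanish. Every block of $A$ therefore has norm at most one, and $|A|\le1$.

Suppose $MA\xi=r$, and put $u:=N\xi$. Then
$$Nr=NN^\top J(x^\star)Eu-(I-E)u.$$
Applying $E$ and using $ENN^\top=E$ gives $\|Eu\|\le\kappa\|r\|$. The same equation then gives $\|(I-E)u\|\le(M\kappa+1)\|r\|$. Hence $\|\xi\|\le3M\kappa\|r\|$, so $\|A^{-1}\|\le3M^2\kappa$.

### A.2 Two Scalar Polynomials

For odd $D\ge1$, the function $h_D(z):=\sin(D\arcsin z)/(Dz)$ is a polynomial of degree $D-1$. On $[-1,1]$,
$$|h_D(z)|\le1,\qquad|zh_D(z)|\le1/D,\qquad h_D(z)\ge\tfrac12\ \text{ if }|z|\le1/D.\tag{1}$$
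The first bound is $|\sin D\vartheta|\le D|\sin\vartheta|$, and the second is immediate. For the third, $\vartheta:=\arcsin|z|$ satisfies $D\vartheta\le\pi/2$, so $\sin D\vartheta\ge2D\vartheta/\pi\ge2D|z|/\pi$.

For $\theta\in(0,1]$ and any integer $D\ge1$, define
$$\varphi(z):=\Pr\big[\operatorname{Binomial}(D,z^2)\ge D\theta^2/2\big].$$
This is a polynomial of degree at most $2D$ with $\varphi(0)=0$, so $\varphi(z)/z$ is also a polynomial. Markov's and Hoeffding's inequalities give, on $[-1,1]$,
$$|\varphi(z)/z|\le2/\theta^2,\qquad0\le1-\varphi(z)\le e^{-D\theta^4/2}\ \text{ if }|z|\ge\theta.\tag{2}$$
The first bound does not depend on $D$.

## B Proofs

### B.1 Uncoupled Target Updates

**Proof of Lemma 1.** For item 1, run the two programs in turn. For item 2, probe the edges in the order of the walk. Item 3 is Horner's rule. For item 4, simulate a probe of $S_{ab}$ by running the program for $S$ on $\xi e_b$ and keeping output $a$.

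For item 5, multiply every register of player $i$ by $g_i$. Linear combinations are preserved, and $g_iA_{ab}\xi=(g_iA_{ab}/g_j)(g_j\xi)$ for an edge from $j$ to $i$. A run on $(A,r)$ thus becomes a run on $(GAG^{-1},Gr)$ with output $GF(A)r$. ∎

**Proof of Theorem 1.** Along a rest history $(x_i,p,\dots,p)$, player $i$ starts with target $N_i^\top(x_i+p)$. By the argument of Appendix A.1, this score yields the strategy $x_i$, and the projection is affine near it. The player's residual is zero, so all its registers remain zero and it always plays $x_i$. All its other operations are linear. Assumptions 1 and 2 follow.

The bounds on $A$ are derived in Appendix A.1. Put $\eta:=\|\bar y-y^\star\|$. We claim that each register equals its value in the exact program on input $A(\bar y-y^\star)$, up to $O(\eta^2)$. This holds for the input $R(\bar y)$ and is preserved by linear combinations. It is also preserved by probes, because for $\xi=O(\eta)$,
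$$R_a(\bar y+\xi e_b)-R_a(\bar y)=\xi\int_0^1\partial_bR_a(\bar y+\tau\xi e_b)\,d\tau=A_{ab}\xi+O(\eta^2).$$
The output is therefore $P(A)A(\bar y-y^\star)+O(\eta^2)$. Every register is $O(\eta)$ and $x(\cdot)$ is 1-Lipschitz, which proves the last assertion. ∎

### B.2 Lower Bound Analysis

**Proof of Proposition 1.** Since $H_i\mathbf 1=0$, the vector $v_i(x^\star)$ is $0$ on the first $m$ actions and $-1$ elsewhere. Each $H_i$ is an isometry of the vectors in $\mathbb R^m$ that sum to zero. For $u$ in the range of $E$, block $i$ of $EJu$ therefore has norm $|w_i|\|u_{i-1}\|$. This proves $\kappa$-regularity.

Let $m=3$ and let $x$ be any equilibrium. The additional actions are strictly dominated and can be discarded. For $i\ge2$,
$$\operatorname{supp}x_i\subseteq\arg\max x_{i-1}\subseteq\operatorname{supp}x_{i-1}.$$
Hence $\operatorname{supp}x_n\subseteq\operatorname{supp}x_1\subseteq\arg\max(w_1H_1x_n)$. Since $x_n^\top H_1x_n=0$, the largest coordinate of $w_1H_1x_n$ is zero. Its coordinates sum to zero, so $H_1x_n=0$ and $x_n$ is uniform. The displayed inclusions then force $x_{n-1},\dots,x_1$ to be uniform in turn. ∎

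**Proof of Theorem 2.** *Reduction to a polynomial.* Fix a unit vector $u$ in the range of $E_1$. Start player 1 at $x_1^\star+\eta u$ and all other players at equilibrium. At $\eta=0$ the play remains at $x^\star$, and each player sees a rest history that does not depend on the weights.

Let $\xi_i^t$ be the derivative of $x_i^t$ in $\eta$ at zero. By Assumption 1, the derivative of $f_1^t$ in its first argument maps $u$ to $u$. The chain rule gives
$$\xi_i^t=\mathbb 1[i=1]\,u+w_i\sum_{r<t}L_i^{t,r}\xi_{i-1}^r,$$
where the matrices $L_i^{t,r}$ do not depend on the weights.

By induction on $t$, the vector $\xi_i^t$ has total degree at most $t$ in the weights. It also equals $w_2\cdots w_i$ times a vector polynomial in $w=\prod_jw_j$, the product being empty for $i=1$. Consequently $\langle u,\xi_1^t\rangle=p_t(w)$ for a polynomial satisfying
$$\deg p_t\le t/n,\qquad p_t(0)=1,\qquad\mathcal E_t\ge|p_t(w)|.$$

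Let $\delta:=\kappa^{-n}\le1/4$. Every $w$ with $\delta\le|w|\le1$ comes from a ring game, by taking $|w_i|=|w|^{1/n}$. Define $q_t$ by $q_t(w^2):=\frac12(p_t(w)+p_t(-w))$. Then $q_t(0)=1$ and $\deg q_t\le D:=\lfloor t/(2n)\rfloor$.

*A polynomial inequality.* Put
$$\psi(z):=\frac{1+\delta^2}2-\frac{1-\delta^2}4\Big(z+\frac1z\Big),\qquad\rho:=\frac{1-\delta}{1+\delta}.$$
The map $\psi$ sends the unit circle onto $[\delta^2,1]$, and $\psi(\rho)=0$. The function $z^Dq_t(\psi(z))$ is a polynomial, so the logarithm of its modulus is subharmonic. Let $\nu$ be the image under $\psi$ of the Poisson measure of the unit disc at $\rho$. This probability measure depends on neither $t$ nor the rule, and
$$\int\log|q_t|\,d\nu\;\ge\;D\log\rho\;\ge\;-\frac t{2n}\cdot\frac{2\delta}{1-\delta^2}\;\ge\;-\frac{16}{15}\frac{t\delta}n.\tag{3}$$

*Statement 1.* Jensen's inequality gives $\int|q_t|\,d\nu\ge\beta^t$. So $|q_t(w^2)|\ge\beta^t$ for some $w\in[\delta,1]$, and one of $|p_t(w)|,|p_t(-w)|$ is at least $\beta^t$. For a random rule, take the expectation of the integral inequality before choosing $w$ and its sign.

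*Statement 2.* Suppose it fails. Then $\limsup_t|q_t(z)|^{1/t}\le\beta<1$ for every $z\in[\delta^2,1]$, so the $q_t$ are pointwise bounded there. By Baire's theorem they are uniformly bounded on some nondegenerate subinterval. Chebyshev's bound on the growth of a polynomial outside an interval then shows that $t^{-1}\log|q_t|$ is uniformly bounded above on $[\delta^2,1]$ for $t\ge1$. The reverse Fatou lemma gives
$$\limsup_t\frac1t\int\log|q_t|\,d\nu\le\log\beta=-\frac{2\delta}n,$$
which contradicts (3). ∎

### B.3 The Cycle Scale

**Proof of Lemma 2.** In each term of the Leibniz expansion of $\det A$, every player has equal in-degree and out-degree. The term therefore factors into cycle monomials of total length $d$, and $|\det A|\le d!\,\mu(A)^d$. In the same way, $|\det A^{-1}|\le d!\,K^d$. Multiplying these bounds and using $d!\le d^d$ gives $\mu(A)\ge1/(d^2K)$. The adjugate formula gives $|A^{-1}|\le(d!)^2K^d$.

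The second item is a standard scaling argument (see Schneider & Schneider, 1991). Let $g_i$ be the largest modulus of a monomial along a walk ending at $i$, where the empty walk has value one. Erasing a cycle cannot decrease the modulus, so the maximum is attained on a simple path and $1\le g_i\le\lambda^{n-1}$. For an edge from $j$ to $i$ we have $|A_{ab}|g_j\le g_i$. Thus $|G^{-1}AG|\le1$. ∎

### B.4 Properties of Solvers

**Proof of Property 1.** Take $P_1,\dots,P_L$ at accuracy $\epsilon/B'$. On input $r$, compute
$$z_0=0,\qquad z_j=z_{j-1}+P_j(A)(r-Az_{j-1}),$$
and define $P(A)r:=z_L$. Multiplication by $A$ costs $d^2$, which gives the stated cost.

On $\mathbb B$ we have $\|A\|\le d$. Hence $\|z_j\|\le(1+dB)\|z_{j-1}\|+B\|r\|$, and $\|P(A)\|\le B'$. Moreover,
$$I-P(A)A=(I-P_L(A)A)\cdots(I-P_1(A)A).$$
For $A$ in the union, one factor has norm at most $\epsilon/B'$ and each other factor has norm at most $1+dB$. ∎

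**Proof of Property 2.** Assign each cycle monomial to one player on its cycle. Define
$$\chi_i(A):=\prod_{c\text{ assigned to }i}h_{\lambda^{\ell(c)}}\big(c(A)\big).$$
Let $Z(A)$ be the diagonal matrix that multiplies the rows of player $i$ by $\lambda\chi_i(A)$, and put $A':=Z(A)A$. By Lemma 1, $\chi_i$ is local to $i$, and both $Z$ and $A'$ have cost $C\lambda^n$.

Let $P_0$ be the solver for $\mathcal H(K')$ at accuracy $\epsilon/\lambda^n$, and define
$$P(A):=P_0(A')Z(A).$$
Its cost is as stated.

*Boundedness.* Let $A\in\mathbb B$ and let $c$ have length $\ell$. By (1),
$$|c(A')|=\lambda^\ell|c(A)|\prod_{i\text{ on }c}|\chi_i(A)|\le\lambda^\ell\,\big|c(A)\,h_{\lambda^\ell}(c(A))\big|\le1.$$
So $\mu(A')\le1$ and $|A'|\le\lambda$. Lemma 2 gives a gauge with $A'':=G^{-1}A'G\in\mathbb B$. By Lemma 1, $P_0(A')=GP_0(A'')G^{-1}$. Hence $\|P(A)\|\le\lambda^{n-1}B\cdot\lambda$.

*Accuracy.* Let $A\in\mathcal G_\lambda(K)$. Then $|c(A)|\le\lambda^{-\ell(c)}$ for all $c$, and (1) gives $\chi_i(A)\in[\gamma,1]$. It follows that $\mu(A')\ge\gamma/3$ and $\mu(A'^{-1})\le K/(\gamma\lambda)\le K'$. Gauges preserve both quantities, so $A''\in\mathcal H(K')$. Finally,
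$$I-P(A)A=G\big(I-P_0(A'')A''\big)G^{-1}$$
has norm at most $\epsilon$. ∎

**Proof of Property 3.** For a cycle monomial $c$ of length $\ell$, let $A_c$ be the $\ell\times\ell$ submatrix on the rows and columns used by $c$. It contains exactly one row and one column of each player on $c$. Put
$$s_c(A):=c(A)\det(A_c)/\ell!,$$
so that $|s_c|\le1$ on $\mathbb B$.

*Step 1: a good pivot exists.* Define constants $\theta_n:=(\gamma/3)^n$ and $\theta_{\ell-1}:=\theta_\ell^2/(2\cdot n!)$ for $\ell=n,\dots,1$. Put $\theta:=\theta_0$. For $A\in\mathcal H(K)$, some cycle monomial satisfies $|c(A)|\ge\theta_{\ell(c)}$. Choose one of least length $\ell$.

Consider an entry of $A_c$ that does not occur in $c$, and say it is an edge from $j$ to $i$. Together with the arc of $c$ from $i$ to $j$, which is empty if $i=j$, it forms a cycle monomial of length less than $\ell$. By minimality, that monomial has modulus below $\theta_{\ell-1}$. The arc has modulus at least $\theta_\ell$, because $|A|\le1$. The entry therefore has modulus at most $\theta_\ell/(2\cdot n!)$.

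Every Leibniz term of $\det A_c$ other than $\pm c$ contains such an entry. Hence $|\det A_c|\ge\theta_\ell/2$ and $|s_c(A)|\ge\theta$. The sets
$$\mathcal H_c:=\{A\in\mathcal H(K):|s_c(A)|\ge\theta\},\qquad c\in\mathcal C,$$
thus cover $\mathcal H(K)$. Fix $c$ for the rest of the proof.

*Step 2: the pivot can be inverted cheaply.* Each monomial of $c\det A_c$ defines a multigraph on the players of $c$. This multigraph is connected because it contains $c$, and each player has equal in-degree and out-degree. It therefore has an Euler circuit. So $s_c$ is local to every player on $c$, with cost $C$.

Now take a monomial of $c\operatorname{adj}(A_c)$ in the entry that maps row coordinate $a$ to column coordinate $b$. It arises from one of the multigraphs above by deleting one copy of the edge $A_{ab}$. Deleting this edge from the Euler circuit leaves a walk from the owner of $a$ to the owner of $b$. So $c\operatorname{adj}(A_c)$ also has cost $C$.

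With $\varphi$ from Appendix A.2 and $D$ to be chosen, define
$$Q(A):=\frac{\varphi(s_c)}{s_c}\cdot\frac{c\operatorname{adj}(A_c)}{\ell!}.$$
This has cost $CD$. By (2), $|Q|\le2/\theta^2$ on $\mathbb B$ for every $D$. On $\mathcal H_c$ we have $Q=\varphi(s_c)A_c^{-1}$.

*Step 3: the solver.* Order the rows and columns so that
$$A=\begin{pmatrix}A_c&U\\V&W\end{pmatrix},\qquad S:=W-VQU.$$
Each player on $c$ has lost one row and one column, so $S$ belongs to a format with fewer rows. It has cost $CD$. On $\mathbb B$ it satisfies $|S|\le C_1$, for a constant $C_1\ge1$ independent of $D$.

Let $P'$ be the assumed solver in that format at accuracy $\epsilon'$. Put $X:=P'(S/C_1)/C_1$ and
$$P(A):=\begin{pmatrix}Q+QUXVQ&-QUX\\-XVQ&X\end{pmatrix}.$$
If $S$ is empty, this means $P=Q$. By Lemma 1, $P$ has cost $CD\,t(\epsilon')$. On all of $\mathbb B$ it satisfies $\|P(A)\|\le CB$, whatever the values of $D$ and $\epsilon'$.

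*Step 4: accuracy.* Let $A\in\mathcal H_c$. Let $\tilde A$ be $A$ with its pivot block replaced by $Q^{-1}=A_c/\varphi(s_c)$. For any constant $C_2$, (2) lets us choose $D\le C\log(2KB/\epsilon)$ such that
$$\|\tilde A-A\|\le\frac{\epsilon}{B(2K)^{C_2}}.\tag{4}$$

Lemma 2 gives $|A^{-1}|\le(d!)^2K^d$. For large enough $C_2$, the Neumann series therefore shows that $\tilde A$ is invertible, and that each cycle monomial of $\tilde A^{-1}$ is within one of the same monomial of $A^{-1}$. Thus $\mu(\tilde A^{-1})\le2K$.

The matrix $S$ is the exact Schur complement of the pivot block in $\tilde A$. So $S^{-1}$ is a submatrix of $\tilde A^{-1}$, and $S/C_1\in\mathcal G(2C_1K)$. Taking the constant in the statement to be at least $2C_1$, we obtain $\|I-XS\|\le\epsilon'$. Block multiplication gives
$$I-P(A)\tilde A=\begin{pmatrix}0&-QU(I-XS)\\0&I-XS\end{pmatrix}.$$
Hence
$$\|I-P(A)A\|\le C\epsilon'+CB\|\tilde A-A\|.$$
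By (4), this is at most $\epsilon$ once $C_2$ and the ratio $\epsilon/\epsilon'$ are sufficiently large constants. ∎

### B.5 The Optimal Rate

**Proof of Theorem 3.** Fix $n$ and use induction on $d$. The empty format is trivial. Assume the result for the finitely many formats with fewer than $d$ rows. By Properties 3 and 1, for every $K\ge1$ the set $\mathcal H(K)$ has a solver with $\log B\le\operatorname{plog}(K)$ and cost $K^n\operatorname{plog}(K/\epsilon)$.

Let $\lambda\in[1,d^2K]$ be a power of three. The number $K'$ in Property 2 satisfies $1\le K'\le d^2K/\gamma$ and $\lambda K'=d^2K/\gamma$. So $\mathcal G_\lambda(K)$ has a solver whose bound has logarithm at most
$$n\log\lambda+\operatorname{plog}(K')\le\operatorname{plog}(K),$$
and whose cost is at most
$$C(\lambda K')^n\operatorname{plog}(K'\lambda^n/\epsilon)\le K^n\operatorname{plog}(K/\epsilon).$$

By Lemma 2, these sets cover $\mathcal G(K)$, and there are at most $1+\log_3(d^2K)$ of them. Apply Property 1 once more. The logarithm of the new bound is $\operatorname{plog}(K)$, and the required value of $\log(1/\epsilon)$ increases additively by $\operatorname{plog}(K)$. Both estimates keep their form, with larger constants that depend only on $n$ and $d$. ∎

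**Proof of Theorem 4.** By Proposition 1 and Theorem 2, a rule that achieves $\mathcal E_t\le\epsilon$ at all $\kappa$-regular equilibria must have $\beta^t\le\epsilon$. This is the lower bound.

For the upper bound, apply Theorem 3 with $d_i=m_i-1$, $K=3M^2\kappa$ and accuracy $1/4$. The resulting target rule has period $k\le\kappa^n\operatorname{plog}(\kappa)$, and it is admissible by Theorem 1.

At any $\kappa$-regular equilibrium we have $\mu(A^{-1})\le\|A^{-1}\|\le K$. So $A\in\mathcal G(K)$ and $\|I-P(A)A\|\le1/4$. By Theorem 1, on a sufficiently small ball about $y^\star$,
$$\|\Phi(\bar y)-y^\star\|\le\tfrac12\|\bar y-y^\star\|.$$
Since $v$ is $M$-Lipschitz, $\|\bar y_0-y^\star\|\le(1+M)\|x^0-x^\star\|$. For $x^0$ close enough to $x^\star$, it follows that
$$\|x^{1+lk}-x^\star\|\le\|\bar y_l-y^\star\|\le(1+M)\,2^{-l}\,\|x^0-x^\star\|.$$
Taking $l=\lceil\log_2((1+M)/\epsilon)\rceil$ gives the upper bound on $T(\kappa,\epsilon)$. The last assertion of Theorem 1 shows that the whole sequence $x^t$ converges to $x^\star$. ∎
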